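# Control Reduces to Prediction in MDPs with Revealed, Changing Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an MDP in which an oblivious adversary changes both the rewards and the dynamics at every step, and both are shown to the agent once the step is over. We prove that, if the process mixes or is periodically reset, competing with any class of policies is equivalent to a prediction problem in which decisions have no effect on the future. The two minimax regrets agree up to the square of a horizon time and a truncation error, whatever the numbers of states and actions.

For episodic problems this identifies the computational difficulty of the model. A polynomial-time no-regret algorithm exists if and only if finite automata can be agnostically learned online in polynomial time. The instances in the NP-hardness proof of Even-Dar, Kakade and Mansour turn out to be solvable in polynomial time, and NP-hardness for independent, efficiently sampled episodes would base the average-case hardness of NP on its worst-case hardness.

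For deterministic dynamics we give an algorithm that competes with policies having few trajectories in time subexponential in the episode length $H$. For fixed numbers of states and actions, we classify the problem by the semigroup of the competing policy's transition maps. It is either polynomial, or solvable in time $2^{\tilde O(\sqrt H)}$ and at least as hard as agnostically learning disjunctions, or at least as hard as noisy linear equations.

## 1 Introduction

Controlling a system looks harder than making predictions about it. A predictor can change its mind freely, while a controller must live with the state to which its earlier actions have led. Even-Dar, Kakade and Mansour [2004] showed that this difference largely disappears in a mixing Markov decision process (MDP) with adversarial rewards and fixed dynamics: it suffices to run an experts algorithm at each state. They also introduced the *changing dynamics model*, where the adversary picks the transitions too and reveals them after each step. There they argued that earning more than 7/8 of the best stationary policy's reward is NP-hard.

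Our aim is to determine what makes this second model hard. The answer is that control adds essentially nothing to the difficulty of an underlying prediction problem.

As an example, consider admitting jobs to a queue whose arrivals and service rates vary arbitrarily. After each step, the log tells the operator what every decision would have led to. She can therefore compute where any given policy would be now, although there are too many policies to list. We show that she only needs to forecast the present state and action of the best policy. The forecast may be improper, and it need not describe anything that she could actually reach.

Abbasi-Yadkori et al. [2013] obtained $\sqrt T$ regret for changing dynamics under mixing by enumerating the policies. They also reduced agnostic learning of parities to the episodic problem. Kanade and Steinke [2014] reduced agnostic learning of disjunctions to sleeping experts. These reductions go from prediction to decision making, and we supply the converse. Liu et al. [2022] proved hardness from 3SAT when the opponent's policy is revealed only after the episode. Schlisselberg et al. [2026] obtained positive results when only some steps have adversarial transitions. When the agent must explore, control can be harder than prediction under cryptographic assumptions [Golowich et al., 2024].

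The reduction is short, and its ingredients have precedents. It starts from the performance difference identity [Kakade, 2003; Even-Dar et al., 2004]. For fixed dynamics, letting an online learner choose unconstrained state-action weights is a known primal-dual device [Cheng et al., 2020; Neu and Okolo, 2025]. Weighting local regret by reach probabilities appears in Morrill et al. [2021], following Blum and Mansour [2007]. Our observation is that the competing policy's reach probabilities are a function of data that the agent has already seen, and that forecasting them is both necessary and sufficient.

We prove the equivalence for arbitrary classes of environments and policies, under mixing or resets (Theorem 3). Unlike the original algorithm, it needs no condition that the experts change slowly. We then specialize to episodes. The problem is polynomially equivalent to agnostic online learning of automata (Theorem 4). With independent, efficiently sampled episodes and deterministic dynamics, it is easy whenever NP is easy on average (Corollary 6). Finally, for deterministic dynamics, one unconditional algorithm solves the instances of the 2004 hardness proof in polynomial time (Corollary 9), and much larger classes in subexponential time (Theorems 10 and 12). All the algorithms need the full feedback of the model, and all the computational lower bounds are conditional.

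## 2 The Setting

There are finite sets $S$ of states and $A$ of actions, with $|A|\ge2$, and an initial distribution $d_1$. An oblivious adversary fixes transition kernels $P_1,\dots,P_T$ and rewards $r_t:S\times A\to[0,1]$. At step $t$ the agent is in $s_t$, chooses $a_t$, earns $r_t(s_t,a_t)$ and moves to $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. It is then shown $P_t$ and $r_t$ in full.

A *rule* maps states to distributions over actions. A *policy* $\pi$ specifies a rule $\pi_t$ for each step, which may depend on $P_1,\dots,P_{t-1}$. Let $\mu_t^\pi$ be the law of $(s_t,a_t)$ under $\pi$. It is determined by $\pi$ and the kernels revealed before step $t$. The agent's regret against $\pi$ is

$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\langle\mu_t^\pi,r_t\rangle-\mathbb E\sum_{t=1}^T r_t(s_t,a_t).$$

Without some restriction, a single wrong action could trap the agent forever. We make the following assumption.

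**Assumption 1 (Horizon)** *There are an integer $L\ge1$ and a number $\delta\in[0,1/2]$ with this property. For every $t$, every choice of rules at the later steps, and any two values of $(s_t,a_t)$, the two laws of $s_{t+L}$ are within $\delta$ in total variation.*

Suppose that every kernel, under every rule, contracts $\ell_1$ distances by $e^{-1/\tau}$. Then the assumption holds with $L=1+\lceil2\tau\ln T\rceil$ and $\delta\le T^{-2}$.

The problem is *episodic* if the agent starts at a state $s_0$ and every $H$-th kernel returns all states to $s_0$. The assumption then holds with $L=H$ and $\delta=0$. We write $T=nH$, so that $n$ is the number of episodes. A *Markov policy* is a list of maps $\pi_1,\dots,\pi_H:S\to A$, reused in every episode. A randomized stationary policy has the return of a mixture of Markov policies, so competing with Markov policies is enough.

An episodic algorithm is *efficient* if, given $\varepsilon$, it has regret at most $\varepsilon T$ for all $T\ge\mathrm{poly}(|S|,|A|,H,1/\varepsilon)$, and runs in time polynomial in these parameters and $T$. It may be randomized.

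## 3 A Reduction to Forecasting

### 3.1 Preliminaries

We first define the *forecasting problem*. In round $t$, a forecaster that has seen the earlier rounds outputs weights $w_t:S\times A\to[0,\infty)$. It is then shown $P_t$ and a gain function $g_t:S\times A\to[-1,1]$. Its regret against $\pi$ is

$$\sum_{t=1}^T\langle\mu_t^\pi-w_t,\,g_t\rangle .$$

This is an experts problem with side information. The forecaster has no state, and its weights obey no flow constraints.

Next we define the gains that we will use. Fix rules $\rho_1,\dots,\rho_T$. Let $Q_t^u(s,a)$ be the expected reward in steps $t,\dots,u$, starting from $(s,a)$ at step $t$ and following these rules afterwards. Let $V_t^u(s)=\sum_a\rho_t(a|s)Q_t^u(s,a)$, and set

$$g_t(s,a)=\frac{Q_t^u(s,a)-V_t^u(s)}{L},\qquad u=\min\{t+L-1,T\}.\tag{1}$$

Then $|g_t|\le1$, and $g_t$ can be computed at the end of step $u$. For every $s$,

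$$\sum_a\rho_t(a|s)\,g_t(s,a)=0.\tag{2}$$

**Lemma 2** *An agent that follows $\rho_1,\dots,\rho_T$ satisfies, for every policy $\pi$,*

$$\mathrm{Reg}(\pi)\le L\sum_{t=1}^T\langle\mu_t^\pi,g_t\rangle+2L\delta T.$$

**Proof.** Put $V_{T+1}^T=0$. We have $Q_t^T=r_t+P_tV_{t+1}^T$, and applying $P_t$ to $\mu_t^\pi$ gives the state marginal of $\mu_{t+1}^\pi$. Hence the following sum telescopes:

$$\sum_t\langle\mu_t^\pi,Q_t^T-V_t^T\rangle=\sum_t\langle\mu_t^\pi,r_t\rangle-\langle d_1,V_1^T\rangle=\mathrm{Reg}(\pi).$$

By Assumption 1, each block of $L$ steps contracts the total variation distance between laws of state-action pairs by a factor $\delta$. Changing the action at step $t$ therefore changes the expected reward at step $t+j$ by at most $\delta^{\lfloor j/L\rfloor}$. Summing over $j\ge L$ gives

$$|Q_t^T-V_t^T-Lg_t|\le\frac{L\delta}{1-\delta}\le2L\delta.\qquad\square$$

### 3.2 The Algorithm

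The agent runs $L$ copies of a forecaster, interleaved as in Weinberger and Ordentlich [2002]. Copy $j$ is responsible for the steps $t\equiv j\pmod L$.

At step $t$, the agent obtains $w_t$ from the responsible copy and plays

$$\rho_t(a|s)=\frac{w_t(s,a)}{\sum_b w_t(s,b)},\tag{3}$$

using the uniform distribution where the denominator is zero. Just before step $t+L$, it computes $g_t$ from (1) and brings that copy up to date. The copy receives the kernels $P_t,\dots,P_{t+L-1}$, the gain $g_t$ for round $t$, and zero gains for the other $L-1$ rounds.

Our main theorem is the following.

**Theorem 3** *Let $\mathcal P$ be any set of kernel sequences satisfying Assumption 1, and let $\Pi$ be any set of policies.*

*(a) Suppose a deterministic forecaster has regret at most $R$ against $\Pi$, for all sequences in $\mathcal P$ and all gains. Then the algorithm has regret at most $L^2R+2L\delta T$ against $\Pi$, for all sequences in $\mathcal P$ and all rewards. Besides running the copies, it uses $O(L|S|^2|A|)$ arithmetic operations per step.*

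*(b) Suppose an agent has regret at most $R$ against $\Pi$, for all sequences in $\mathcal P$ and all rewards. Then simulating it gives a forecaster with expected regret at most $2R$.*

*In particular, the minimax regrets of forecasting and control satisfy*

$$\tfrac12R_{\rm forecast}\le R_{\rm control}\le L^2R_{\rm forecast}+2L\delta T.$$

Neither inequality involves $|S|$ or $|A|$. If the forecaster ignores the kernels and runs multiplicative weights on $S\times A$, then (3) runs multiplicative weights on $Q$ values at each state. This is essentially the algorithm of Even-Dar et al. [2004].

### 3.3 The Analysis

**From forecasting to control.** By (2) and (3), for every state $s$,

$$\sum_a w_t(s,a)\,g_t(s,a)=0.\tag{4}$$

Thus the forecaster always gains exactly zero, whichever states it puts weight on. Subtracting this zero in Lemma 2 gives

$$\mathrm{Reg}(\pi)\le L\sum_{t=1}^T\langle\mu_t^\pi-w_t,\,g_t\rangle+2L\delta T.\tag{5}$$

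The terms with $t\equiv j\pmod L$ add up to the regret of copy $j$, because its other gains are zero. That regret is at most $R$. The gains depend on the forecasts, but the guarantee of a deterministic forecaster holds for every sequence. Summing over the copies gives the bound in (a). Each $g_t$ is computed by $L$ steps of backward induction.

**From control to forecasting.** Simulate the agent with rewards $r_t=(1+g_t)/2$, and let $w_t$ be the point mass at its pair $(s_t,a_t)$. This pair is chosen before $P_t$ and $g_t$ are revealed. Both $w_t$ and $\mu_t^\pi$ have total mass one, so

$$\langle\mu_t^\pi-w_t,g_t\rangle=2\langle\mu_t^\pi-w_t,r_t\rangle.$$

This proves (b). Replacing a randomized forecast by its mean preserves the expected regret on every sequence, which gives the minimax statement. $\square$

## 4 The Complexity of Changing Dynamics

From now on the problem is episodic. We write a deterministic kernel as a *table* $f:S\times A\to S$. Let $N=H|S|^2|A|$. At step $h$ of an episode with tables $f_1,\dots,f_H$, the *context* $x\in\{0,1\}^N$ records the tables seen so far:

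$$x_{i,s,a,s'}=1\iff i<h\ \text{ and }\ f_i(s,a)=s'.$$

For a Markov policy $\pi$, let $c^\pi_{h,s}(x)$ indicate that $\pi$ is in state $s$ at step $h$. The law of its state-action pair at that step gives mass $c^\pi_{h,s}(x)$ to $(s,\pi_h(s))$.

We will turn gains into labels with the following identity. If $p,c\in[0,1]$ and a label $y\in\{0,1\}$ has mean $(1+g)/2$, then

$$\mathbb E|p-y|-\mathbb E|c-y|=(c-p)\,g.\tag{6}$$

### 4.1 Arbitrary Episodes

In *agnostic online learning of automata*, the learner repeatedly sees a string in $\{0,1\}^\ell$, predicts a bit, and sees a label. It may predict in any way it likes. It is efficient if it runs in polynomial time and satisfies the following on every sequence of $n\ge\mathrm{poly}(\ell,m,1/\varepsilon)$ examples: its expected number of mistakes is at most $\varepsilon n$ more than that of the best deterministic finite automaton (DFA) with $m$ states.

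**Theorem 4** *The following are equivalent.*

*(a) There is an efficient episodic algorithm for deterministic kernels, competing with deterministic stationary policies.*

*(b) There is an efficient episodic algorithm for arbitrary kernels, competing with all Markov policies.*

*(c) There is an efficient agnostic online learner for DFAs.*

Statement (c) is false under standard cryptographic assumptions [Kearns and Valiant, 1994]. We know of no proof that it is false assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$; see Applebaum et al. [2008] for obstacles in the batch setting. By the theorem, an NP-hardness proof for episodic changing dynamics would be such a proof.

**Proof.** Clearly (b) implies (a).

*(a) implies (c).* Assume $m\ge2$. Take actions $[m]$, states $s_0$ and $(q,b)\in[m]\times\{0,1,\mathrm{end}\}$, and $H=\ell+2$. An example $z_1\cdots z_\ell$ with label $y$ becomes the following episode, where $z_{\ell+1}=\mathrm{end}$.

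- The first table sends everything to $(1,z_1)$.
- For $1\le i\le\ell$, table $i+1$ sends action $a$, from any state, to $(a,z_{i+1})$.
- At the last step, action 1 is read as predicting 1, and any other action as predicting 0. The reward is 1 for a correct prediction. All earlier rewards are zero.

A DFA with initial state 1 is a stationary policy. At $(q,b)$ it plays the successor of $q$ on letter $b$, and at $(q,\mathrm{end})$ it plays its verdict. The agent takes its last action before seeing the label. Its regret against this policy is therefore its excess number of mistakes over the DFA. Run it with accuracy $\varepsilon/H$.

*(c) implies (b).* We first reduce to tables. After step $t$, set $f_t(s_t,a_t)=s_{t+1}$ and draw the other entries of $f_t$ independently from the revealed $P_t$. The joint law is the same as if all tables had been drawn in advance, and every Markov policy keeps its expected return. So we may condition on the tables.

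The function $c^\pi_{h,s}$ is computed by a DFA with at most $(N+1)|S|^2$ states. It reads $x$ in order of $i$, storing its position, the current state of $\pi$, and the successor found in the current table.

For each triple $(h,s,a)$, we form a learning problem with one round per episode. The example in episode $j$ is the context $x_j$ at step $h$, and its gain $g_j$ is the value of (1) at that step and at $(s,a)$. Fix an accuracy $\gamma$. Let $\bar p_j$ be the mean prediction of the DFA learner on $x_j$, when it is run from scratch on $x_1,\dots,x_{j-1}$ with independent labels of means $(1+g_i)/2$.

The number $\bar p_j$ is a deterministic function of the earlier examples and gains and of $x_j$. By (6), once $n$ is polynomially large, every sequence of examples and gains and every DFA $c$ of the above size satisfy

$$\sum_{j=1}^n\big(c(x_j)-\bar p_j\big)g_j\le\gamma n.$$

As its forecast for $(s,a)$, the agent uses the average of $\lceil\gamma^{-2}\rceil$ fresh runs. This differs from $\bar p_j$ by at most $\gamma$ in expectation.

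Inequality (5) holds for every outcome of these runs. Apply the last display with $c=c^\pi_{h,s}$ when $a=\pi_h(s)$, and with $c=0$ otherwise. Summing over the triples gives

$$\mathrm{Reg}(\pi)\le H\cdot H|S||A|\cdot2\gamma n.$$

Now take $\gamma=\varepsilon/(2H|S||A|)$. $\square$

### 4.2 Independent Episodes

The hardness proof of Even-Dar et al. draws its episodes independently from a distribution that is easy to sample. For such environments, batch learning suffices.

A *batch agnostic learner* for a class receives independent labelled examples. With high probability, it returns an efficiently evaluable Boolean hypothesis whose error is within a given $\gamma$ of the best in the class. The conditional distribution of the label is arbitrary.

**Theorem 5** *Suppose episodes with deterministic kernels are drawn independently from a distribution $D$, and let $\Pi$ be a set of Markov policies. Suppose that, for all $h$ and $s$, we have a batch agnostic learner for $\{c^\pi_{h,s}:\pi\in\Pi\}$ under the distribution of the context at step $h$. Then $\mathrm{poly}(|S|,|A|,H,1/\varepsilon)$ calls to these learners, with polynomial overhead, produce a policy whose expected reward per episode is, with high probability, within $\varepsilon$ of the best in $\Pi$.*

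The proof combines backward policy search [Bagnell et al., 2003] with the list update of Tosh and Hsu [2022].

**Proof.** Put $\gamma=\varepsilon/(4H^2|S|)$. We build the rules for $h=H,\dots,1$ in turn, each as a function of its context.

Suppose the rules after step $h$ are fixed, and fix a state $s$. Given a whole episode, let $Q(a)\in[0,H]$ be the reward from playing $a$ at $(h,s)$ and then following those rules. It can be computed by simulation. Start with any action $\rho(x)$, and write

$$g_a=\frac{Q(a)-Q(\rho(x))}{H}.$$

For each $a$, call the learner with labels of mean $(1+g_a)/2$. By (6), it returns a hypothesis $k_a$ with

$$\mathbb E[k_a(x)g_a]\ge\max_{\pi\in\Pi}\mathbb E[c^\pi_{h,s}(x)g_a]-\gamma.$$

Estimate the left side to within $\gamma$ from fresh episodes. If the estimate exceeds $2\gamma$ for some $a$, redefine $\rho(x)=a$ wherever $k_a(x)=1$, and repeat.

Each update raises $\mathbb E\,Q(\rho(x))/H\in[0,1]$ by more than $\gamma$. So there are at most $1/\gamma$ updates, and $\rho$ is a decision list of at most $1/\gamma$ hypotheses. When the process stops,

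$$\mathbb E[c^\pi_{h,s}(x)g_a]\le4\gamma\qquad\text{for all }\pi\in\Pi\text{ and all }a.$$

A union bound covers all the calls and estimates. Apply Lemma 2 to a single episode and average over $D$. The gap to any $\pi\in\Pi$ is at most $H\cdot H|S|\cdot4\gamma=\varepsilon$. $\square$

Hirahara and Nanashima [2021] proved the following. If $\mathrm{DistNP}\subseteq\mathrm{AvgP}$, that is, if NP is easy on average, then polynomial-size circuits are agnostically learnable in polynomial time under every unknown example distribution sampled by a polynomial-size circuit. The running time depends on the size of the circuit that samples the examples, and the labels are arbitrary.

**Corollary 6** *Assume $\mathrm{DistNP}\subseteq\mathrm{AvgP}$. Suppose episodes with deterministic kernels are sampled independently by an unknown circuit of size at most $\sigma$. Then there is an efficient algorithm competing with every Markov policy, where the polynomials also depend on $\sigma$.*

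**Proof.** The functions $c^\pi_{h,s}$ have polynomial-size circuits, and the contexts have samplers of size $\mathrm{poly}(\sigma,N)$. The agent sees complete episodes however it acts. It can therefore spend polynomially many episodes running Theorem 5, and follow the resulting policy afterwards. $\square$

Consequently, NP-hardness of this problem would show that $\mathrm{DistNP}\subseteq\mathrm{AvgP}$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$. That implication is a central open question of average-case complexity.

## 5 A Subexponential Algorithm

We now supply a concrete forecaster. Kernels are deterministic throughout this section.

### 5.1 The Algorithm

We combine the low-degree approach to agnostic learning [Kalai et al., 2008] with the regret matching update of Tammelin [2014]. For $U\subseteq[N]$, write $x_U=\prod_{i\in U}x_i$. Define the feature vector $\phi(x)=(N^{-|U|/2}x_U)_{U\subseteq[N]}$. Then

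$$\langle\phi(x),\phi(x')\rangle=(1+1/N)^{\langle x,x'\rangle}\in[1,3].$$

For every $(h,s,a)$, the algorithm keeps a vector $\theta_{h,s,a}$, initially zero. At step $h$, with $\phi=\phi(x)$, it does the following for all $s$ and $a$.

1. Add $\alpha\phi$ to $\theta_{h,s,a}$, where $\alpha=\max\{0,-\langle\theta_{h,s,a},\phi\rangle\}/\|\phi\|^2$.
2. Forecast $w(s,a)=\langle\theta_{h,s,a},\phi\rangle\ge0$, and act according to (3).
3. When the gain $g$ of this step becomes known, add $g(s,a)\phi$ to $\theta_{h,s,a}$.

Each vector is stored as a combination of past feature vectors, so a step takes $\mathrm{poly}(|S|,|A|,H,n)$ operations. We describe exact arithmetic. Rounding the coefficients to $O(\log(n|A|))$ bits, with $\alpha$ rounded up, keeps the bit lengths polynomial and affects only the constants below. There are no parameters to tune.

Call a Markov policy *$(\gamma,B)$-representable* on a sequence of episodes if, for every $h$ and $s$, some vector $\theta$ with $\|\theta\|\le B$ satisfies

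$$|\langle\theta,\phi(x)\rangle-c^\pi_{h,s}(x)|\le\gamma$$

on the step-$h$ contexts of that sequence.

**Theorem 7** *For all $\gamma\in[0,1]$ and $B\ge0$, and every $(\gamma,B)$-representable $\pi$, the algorithm satisfies*

$$\mathrm{Reg}(\pi)\le H^2|S|\Big(2\gamma n+(B+1)\sqrt{3|A|n}\Big).$$

*In particular, $\mathrm{Reg}(\pi)\le\varepsilon T$ if $\gamma\le\varepsilon/(4H|S|)$ and $n\ge12|A|\big(H|S|(B+1)/\varepsilon\big)^2$.*

**Proof.** Fix $h$ and $s$, and consider $\sum_a\|\theta_{h,s,a}\|^2$. Step 1 projects onto a half-space containing the origin, so it does not increase this sum. Step 3 increases it by

$$2\sum_a w(s,a)g(s,a)+\|\phi\|^2\sum_a g(s,a)^2\le3|A|,$$

where the first term vanishes by (4). After $n$ episodes, every $\theta_{h,s,a}$ therefore has norm at most $\sqrt{3|A|n}$.

Take a vector representing $c=c^\pi_{h,s}$ and add $\gamma$ to its constant coordinate. The result $\theta^*$ has norm at most $B+1$, and on each context $x_j$,

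$$0\le c(x_j)\le\langle\theta^*,\phi(x_j)\rangle\le c(x_j)+2\gamma.$$

Step 1 thus never decreases $\langle\theta^*,\theta_{h,s,a}\rangle$. With $a=\pi_h(s)$, and $g_j$ the step-$h$ gain in episode $j$, we obtain

$$\sum_jc(x_j)g_j(s,a)-2\gamma n\le\sum_j\langle\theta^*,\phi(x_j)\rangle g_j(s,a)\le\langle\theta^*,\theta_{h,s,a}\rangle\le(B+1)\sqrt{3|A|n}.$$

Sum over $h$ and $s$, and apply Lemma 2. $\square$

The *weight* of a polynomial is the sum of the absolute values of its coefficients. A multilinear polynomial in $x$ of degree $d$ and weight $W$ equals $\langle\theta,\phi(x)\rangle$ for some $\theta$ with

$$\|\theta\|\le WN^{d/2}.\tag{7}$$

The algorithm never needs to know this polynomial. The next standard lemma bounds weights.

**Lemma 8** *Let $F:\Sigma^\ell\to[-1,1]$ be a sum of functions that each depend on at most $d$ coordinates. Then $F$ is a polynomial of degree at most $d$ and weight at most $(1+2\ell|\Sigma|)^d$ in the indicators $\mathbf 1[z_i=\kappa]$, for $i\le\ell$ and $\kappa\in\Sigma$.*

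**Proof.** Fix a letter $o$. For $U\subseteq[\ell]$ and $u\in(\Sigma\setminus\{o\})^U$, give the monomial $\mathbf 1[z_U=u]$ the coefficient

$$\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F(u\text{ on }U',\ o\text{ elsewhere}).$$

By inclusion-exclusion, these terms sum to $F$. Each coefficient is at most $2^{|U|}$ in absolute value. It vanishes when $|U|>d$, because each summand of $F$ then ignores some coordinate in $U$. Summing over $|U|\le d$ gives the bound. $\square$

### 5.2 Policies with Few Trajectories

We begin with the instances in the proof of Theorem 11 of Even-Dar et al. [2004]. An episode corresponds to a clause with at most three literals over $H$ variables. The agent walks along states $s_1,\dots,s_H$, one for each variable. If its action satisfies the clause, it earns 1 and waits in a sink until the episode ends.

**Corollary 9** *On every sequence of such episodes, the algorithm has regret at most $\mathrm{poly}(H)\sqrt T$ against all stationary policies, in polynomial time.*

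**Proof.** For a Markov policy $\pi$, let $z_i=x_{i,s_i,\pi_i(s_i),\mathrm{sink}}$. At most three of the $z_i$ are nonzero in any context. Hence

$$c^\pi_{h,s_h}=\prod_{i<h}(1-z_i)=\sum_{U\subseteq[h-1],\ |U|\le3}(-1)^{|U|}z_U.$$

The indicator of the sink is one minus this, and the other indicators are zero. By (7), $\pi$ is $(0,\mathrm{poly}(H))$-representable. Apply Theorem 7. $\square$

These instances therefore do not establish the claimed hardness. The 2004 proof reads an assignment off the agent's behavior and treats it as independent of the clause. But the agent has seen the earlier kernels of the episode, and they disclose part of the clause. (As literally stated, that theorem allows sequences without resets, where traps defeat every algorithm regardless of its running time.)

The same algorithm handles clauses of any width, and much more, in subexponential time.

**Theorem 10** *Suppose a Markov policy $\pi$ follows at most $M$ distinct state sequences over the episodes, and let $\varepsilon\in(0,1/2)$. Then $\mathrm{Reg}(\pi)\le\varepsilon T$ as soon as*

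$$n\ge(M/\varepsilon)^{O(1)}\,(H|S||A|)^{O\left(\sqrt{H\log(MH|S|/\varepsilon)}\right)}.$$

For instance, a policy that changes state at most $K$ times per episode has $M\le(H|S|)^K$. For inverse polynomial $\varepsilon$, the number of episodes and the running time are then $\exp(\tilde O(\sqrt{KH}))$, where $\tilde O$ hides powers of $\log(H|S||A|)$. This covers stopping problems and the sale of $K$ items.

**Proof.** We use the following result of Buhrman et al. [1999]. For $\beta\in(0,1/2)$, the AND of at most $H$ bits is approximated to within $\beta$ by a polynomial of degree $O(\sqrt{H\log(1/\beta)})$ that takes values in $[0,1]$ on the cube.

On the contexts of the sequence,

$$c^\pi_{h,s}(x)=\sum_{(q_1,\dots,q_h)}\ \prod_{i<h}x_{i,q_i,\pi_i(q_i),q_{i+1}},$$

where the sum is over the distinct length-$h$ prefixes of the $M$ trajectories that end at $s$.

Put $\gamma=\varepsilon/(4H|S|)$ and approximate each product to within $\gamma/M$. The resulting polynomial has error at most $\gamma$ and degree $d=O(\sqrt{H\log(M/\gamma)})$. By Lemma 8, its weight is at most $M(1+4H)^d$. Now apply (7) and Theorem 7. $\square$

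The timing of the feedback is essential here. If the feedback is postponed, the argument of Even-Dar et al. becomes valid; compare Liu et al. [2022].

**Proposition 11** *Suppose kernels and rewards are revealed only at the end of each episode. Consider two states, two actions, and environments where every Markov policy has at most $H$ trajectories. If an algorithm attains regret $H^{-5}T$ against Markov policies, with $T$ and running time $2^{o(H)}$, then 3SAT on $v$ variables is solvable in randomized time $2^{o(v)}$.*

**Proof.** Given a formula with $m=O(v^3)$ clauses, let $H=v+1$ and draw a uniform clause for each episode. At step $i\le v$, the agent moves from state 0 to the absorbing state 1 if its action, as a value of variable $i$, satisfies the clause. It earns 1 at step $H$ if it is in state 1.

At the start of an episode, simulate the agent as though it remained in state 0. This produces an assignment independent of the new clause, and the agent earns 1 exactly when this assignment satisfies the clause. An assignment that does not satisfy the formula fails with probability at least $1/m$.

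If the formula is satisfiable, the expected number of failed episodes is at most $H^{-5}T$, which is at most $n/(2m)$ for large $v$. So, in expectation, at least half of the assignments satisfy the formula. With probability at least $1/2$ we find one. $\square$

With feedback after each step, Theorem 10 attains the same regret on the same instances in time $2^{\tilde O(\sqrt H)}$.

### 5.3 A Classification

Fix $S$, $A$, and a nonempty set $\Gamma$ of maps $S\to S$ that is closed under composition. A Markov policy has *type $\Gamma$* on a sequence if, in every episode and for every $h<H$, the map $s\mapsto f_h(s,\pi_h(s))$ belongs to $\Gamma$. The *$\Gamma$-problem* is to attain regret $\varepsilon T$, for $\varepsilon\in(0,1/2)$, against all policies of type $\Gamma$. The start state is part of the instance.

An element $e$ is *idempotent* if $ee=e$. We call $\Gamma$ *aperiodic* if it contains no nontrivial group. The order-preserving maps of a finite chain are aperiodic, and they include bounded inventories run by base-stock rules.

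**Theorem 12** *Exactly one of the following cases holds. The constants may depend on $S$ and $A$.*

*(i) Every idempotent $e$ satisfies $e\Gamma e=\{e\}$. Then the algorithm solves the $\Gamma$-problem with $n$ and running time $\mathrm{poly}(H,1/\varepsilon)$.*

*(ii) $\Gamma$ is aperiodic, and (i) fails. Then the algorithm solves the $\Gamma$-problem with $n$ and running time $\exp(\tilde O(\sqrt H)\log(1/\varepsilon))$. Any algorithm for the problem gives an agnostic online learner for monotone disjunctions of $H-1$ variables.*

*(iii) $\Gamma$ is not aperiodic. Then, for some prime $p$, any algorithm for the problem gives an agnostic online learner for linear functions of $\lfloor(H-1)/(p-1)\rfloor$ variables modulo $p$.*

*The reductions preserve total regret and have polynomial overhead.*

Agnostic learning of disjunctions takes superpolynomial time if random $k$-SAT formulas are hard to refute [Daniely and Shalev-Shwartz, 2016]. For noisy linear equations in $\ell$ variables modulo a fixed prime, the best known running times are $2^{O(\ell/\log\ell)}$ [Blum et al., 2003]. If the first problem is superpolynomial and the second needs time $2^{\ell^{1-o(1)}}$, then the three cases have different complexities. We do not claim that the exponent $\sqrt H$ in case (ii) is optimal.

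**Proof.** A nontrivial group with identity $e$ lies in $e\Gamma e$, so the cases are exclusive and exhaustive.

For a policy of type $\Gamma$, the state at step $h$ is the image of $s_0$ under a product of $h-1$ letters from $\Gamma$. The indicator that letter $i$ equals $\kappa$ is the monomial $\prod_s x_{i,s,\pi_i(s),\kappa(s)}$, of degree $|S|$. Suppose that $c^\pi_{h,s}$ is approximated to within $\gamma$ by a $[0,1]$-valued function of the letters that is a sum of functions of $d$ letters each. By Lemma 8 and (7), $\pi$ is then $(\gamma,H^{O(d)})$-representable. For the upper bounds, it remains to bound $d$.

**The polynomial case.** Let $k=|\Gamma|+1$. In a product of $k$ letters, two prefixes have the same value, so some prefix $u$ satisfies $u=uy$ with $y\in\Gamma$. Some power $e$ of $y$ is idempotent, and $u=ue$. The product thus has the form $uev$, where $v$ may be empty.

For idempotents $e,e'$ and any possibly empty product $y$, hypothesis (i) gives

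$$eye'=ey(e'ee')=\big(e(ye')e\big)e'=ee'.$$

Apply the factorization to the first $k$ and the last $k$ letters of a long product, writing them as $uev$ and $u'e'v'$. The whole product equals $uee'v'$, regardless of the letters in between. So $d=2k$ suffices, with no error, and Theorem 7 proves (i).

**The aperiodic case.** We use three results.

- A language recognized by a finite aperiodic monoid is star-free [Schützenberger, 1965].
- Membership of words of length $\ell$ in a fixed star-free language can be decided with bounded error by a quantum algorithm making $\tilde O(\sqrt\ell)$ queries to the letters [Aaronson et al., 2019].
- The acceptance probability of a quantum algorithm making $q$ queries is a sum of functions of at most $2q$ letters each [Beals et al., 2001].

The words that send $s_0$ to $s$ form such a language, since adjoining an identity to $\Gamma$ preserves aperiodicity. Majority voting reduces the error to $\gamma=\varepsilon/(4H|S|)$ with $d=\tilde O(\sqrt H)\log(1/\gamma)$. Theorem 7 gives the upper bound in (ii). The quantum algorithm serves only to show that the polynomial exists.

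**The reduction from disjunctions.** Choose an idempotent $e$ and an element $y\in e\Gamma e$ with $y\ne e$. Let $z$ be an idempotent power of $y$. If $z=e$, then $y$ would generate a nontrivial group. Hence $z\ne e$, and $ez=ze=z$. Choose $s_0$ with $e(s_0)\ne z(s_0)$.

Given an example $\xi\in\{0,1\}^{H-1}$, let action 1 at step $i$ apply $z$ if $\xi_i=1$. In all other cases the table applies $e$. A policy that plays action 1 exactly at the steps in a set $I$ has type $\Gamma$. It ends at $z(s_0)$ if $\bigvee_{i\in I}\xi_i=1$, and at $e(s_0)$ otherwise.

At step $H$, give reward 1 at the state that encodes the label. The agent's state at that step is a prediction made before the label is revealed. Its regret is its excess number of mistakes.

**The reduction from linear functions.** Choose an element $b$ of prime order $p$ in a subgroup with identity $e$. Take a state $s$ with $b(s)\ne e(s)$, and let $s_0=e(s)$. Then $b^p(s_0)=s_0$ and $b(s_0)\ne s_0$, so the orbit of $s_0$ has exactly $p$ states.

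Given $\xi\in\mathbb Z_p^\ell$, devote $p-1$ steps to each coordinate $i$. In these steps, action 1 applies $b^{\xi_i}$, where $b^0=e$. All other actions, and any leftover steps, apply $e$. A policy that plays action 1 exactly $\lambda_i$ times in block $i$ has type $\Gamma$ and ends at $b^{\langle\lambda,\xi\rangle}(s_0)$. Every $\lambda\in\mathbb Z_p^\ell$ arises in this way. Rewarding the state that encodes the label completes the reduction as before. $\square$
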